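# Fastest Distributed Consensus with Time-Varying Non-Expansive Weights on Trees and on Networks without Large Induced Stars

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Fastest Distributed Consensus problem asks for the best constant weights on a network. This paper studies what is gained when the weights may change from round to round, while every node stores one number and no round is allowed to increase the error. Weights are symmetric and nonnegative on links, which on trees is no restriction. Let $\tau$ be the convergence time of the best constant weights and $T$ that of the best schedule. For every tree we prove that $T$ equals $\sqrt\tau+\sigma$ up to absolute constant factors. Here $\sigma$ is the largest sum, at one node, of the square roots of the sizes of the branches that contain at most half of the network. For every connected network we prove $\sqrt\tau/4\le T\le C\alpha\sqrt\tau$, where $\alpha$ is the number of leaves of the largest induced star. Hence a hereditary class of networks has the full quadratic speed-up exactly when it excludes some star. For fused star networks the results determine the trade-off between the number and the length of branches up to constants. They show that a fusion of two stars can be faster than the equivalent symmetric star by an unbounded factor.

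**Keywords:** Fastest distributed consensus, Time-varying weights, Star networks, Trees, Spectral sparsification

## I. INTRODUCTION

In distributed averaging, each node repeatedly replaces its value by a linear combination of its own value and those of its neighbors. Xiao and Boyd [1] showed that the fastest constant symmetric weights solve a semidefinite program. Jafarizadeh [2] solved this program for the Two Fused Star (TFS) network, in which $n_1$ paths of length $m_1$ and $n_2$ paths of length $m_2$ are attached to a central node. He then examined numerically how the rate depends on the number and length of the branches. Later papers treat more general stars [3] and certain symmetric trees [4].

The optimal constant-weight time $\tau$ can be beaten in two known ways. One is to give the nodes extra memory [5, 6, 7], which reduces the time to order $\sqrt\tau$. The other is to vary the weights. Unrestricted time-varying weights reach the exact average in at most twice the radius of the network (see [8] and its references), but intermediate rounds may greatly amplify the error. Gossip schedules made of convex combinations [9] never amplify it. However, they move only a bounded amount of mass over a link in each round, so they need order $n$ rounds on a binary tree with $n$ nodes, as constant weights do.

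This work keeps both features of the original problem: one number per node, and a per-round convergence factor of at most one. Only the constancy of the weights is dropped. We determine the optimal time up to constant factors on all trees, with no bound on the degrees, and on all networks without large induced stars. The second class includes the unit-disk graphs used to model sensor networks. The schedules are designed centrally and use a common clock. On networks with cycles, both the schedules and the constant-weight benchmark have nonnegative link weights.

Several ideas are borrowed. The square-root lower bound is a hybrid argument in the style of [10], and it parallels the limit for lifted Markov chains [11]. Transport by reflections comes from quantum walks [12]. The use of a small auxiliary vector that is returned unchanged comes from the transducers of [13]. Those methods rely on local rotations, whereas on a tree the only orthogonal averaging matrices are permutations. The new points here are a substitute for rotations (Lemma 1), the obstruction $\sigma$ with a construction that matches it, and the role of induced stars.

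Section II gives the definitions and tools. Section III states and proves the main results. Section IV applies them to fused stars, and Section V concludes. Three technical lemmas are proved in the appendices.

## II. PRELIMINARIES

All constants in $O(\cdot)$ and $\asymp$ are absolute. Norms are Euclidean or spectral, and $x(B)=\sum_{v\in B}x_v$.

### A. Constant and Time-Varying Weights

Let $G=(V,E)$ be connected with $n\ge2$ nodes, and let $J=\mathbf 1\mathbf 1^T/n$. For link weights $w$ put
$$L(w)=\sum_{uv\in E}w_{uv}(e_u-e_v)(e_u-e_v)^T ,$$
and let $\lambda_2$ denote the second smallest eigenvalue. The matrix $W=I-L(w)$ is *admissible* if $w\ge0$ and $\|W\|\le1$. Its diagonal entries may be negative. Since $L(w)\preceq2I$,
$$w_e\le1,\qquad \sum_{e\ni v}w_e\le2 .\tag{1}$$

On a tree, every real matrix $W$ that respects the links and satisfies $W\mathbf 1=\mathbf 1$ and $\|W\|\le1$ is admissible. Indeed, these conditions force $W^T\mathbf 1=\mathbf 1$. Let $B$ be one side of a link $uv$. Summing the entries of $W-W^T$ over the rows in $B$ gives $W_{uv}=W_{vu}$, and then $W_{uv}=\mathbf 1_B^T(I-W)\mathbf 1_B\ge0$.

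Define
$$\tau(G)=\min_W\frac1{1-\|W-J\|},\qquad T(G)=\min\Big\{t:\ \|W_t\cdots W_1-J\|\le\tfrac12\Big\},$$
where all matrices range over the admissible ones. On a tree, $1-1/\tau$ is the optimal second largest eigenvalue modulus studied in [1, 2]. Repeating an optimal schedule gives relative error $\varepsilon$ in $T\lceil\log_2(1/\varepsilon)\rceil$ rounds.

If $I-L$ is admissible, then $I-L/2$ is admissible and positive semidefinite. Therefore, with $w^*$ the optimal constant weights,
$$\lambda_2(L(w^*))\ge1/\tau,\qquad \lambda_2(L)\le2/\tau\quad\text{whenever $I-L$ is admissible}.\tag{2}$$

The *star number* $\alpha(G)$ is the largest $k$ such that $K_{1,k}$ is an induced subgraph of $G$. Finally,
$$\sigma(G)=\max_{v\in V}\ \sum_{B}\sqrt{|B|},$$
where $B$ runs over the components of $G-v$ with $|B|\le n/2$.

### B. Elementary Moves

*Mixing* with weight $w\in[0,1]$ replaces the values $p,q$ at two adjacent nodes by $p-w(p-q)$ and $q+w(p-q)$. For $w=1$ it is a swap.

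A *reflection* involves a node $0$, some of its neighbors $1,\dots,k$, and numbers $\beta_i>0$ with sum one. Link $0i$ gets weight $w_i=2\beta_i/(1+\beta_i)$. This matrix is admissible, because
$$\sum_i w_i(x_0-x_i)^2\le\sum_i2\beta_i\big(x_0^2+x_i^2/\beta_i\big)\le2\|x\|^2 .$$
For all $p$ and $h$ it acts by
$$(p+h,\ p-\beta_1h,\dots,p-\beta_kh)\ \mapsto\ (p-h,\ p+\beta_1h,\dots,p+\beta_kh).\tag{3}$$
Despite its name, it need not preserve the norm of other vectors.

Moves on disjoint node sets can be made in the same round. Within a connected set of bounded size, any permutation takes a bounded number of swaps. So any two of its values can be mixed, and any three reflected, in a bounded number of rounds, with all other values restored.

Any $k$ values in such a set can also be averaged exactly in a bounded number of rounds. Average the first $k-1$ by induction. Then, for $i=1,\dots,k-1$, mix the last value with the $i$-th using weight $1/(k-i+1)$. In particular $T(G)=O(1)$ when $n=O(1)$.

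### C. Results Used

We use the basic facts on electrical networks: the triangle inequality for effective resistance, Rayleigh monotonicity, and the formula $x^TL^+x=\sum_e\varphi_e^2/w_e$ for the electrical flow $\varphi$ with sources $x\perp\mathbf 1$. We also use three published theorems.

*Marcus–Spielman–Srivastava* [14, Corollary 1.5]. If $\sum_i u_iu_i^T=I$ and all $\|u_i\|^2\le\delta$, then the indices can be split into two sets, on each of which $\|\sum u_iu_i^T\|\le(1/\sqrt2+\sqrt\delta)^2$.

*Motzkin–Straus* [15]. If a graph has adjacency matrix $A$ and independence number $a$, then $p^T(I+A)p\ge1/a$ for every probability vector $p$.

*Sekanina* [16]. The vertices of a tree can be listed, starting from any given vertex, so that consecutive vertices are at distance at most three.

## III. FASTEST SCHEDULES

### A. Main Results

*Theorem 1.* For every tree $G$ with at least two nodes,
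$$T(G)\asymp\sqrt{\tau(G)}+\sigma(G).$$

*Theorem 2.* There is an absolute constant $C$ such that, for every connected network with at least two nodes,
$$\tfrac14\sqrt{\tau(G)}\ \le\ T(G)\ \le\ C\,\alpha(G)\sqrt{\tau(G)} .$$

Thus $T\asymp\sqrt\tau$ for all connected unit-disk graphs ($\alpha\le5$) and line graphs ($\alpha\le2$), whatever their degrees.

### B. Lower Bounds

*Proposition 1.* Every connected network satisfies $T\ge\sqrt\tau/4$ and $T\ge\sigma/8$.

*Proof.* Let $W_t=I-L_t$, $t=1,\dots,T$, be an optimal schedule. The identity $I-W_T\cdots W_1=\sum_tW_T\cdots W_{t+1}L_t$ gives
$$\tfrac12\|x\|\le\sum_t\|L_tx\|\qquad(x\perp\mathbf 1).\tag{4}$$
Let $\bar L$ be the mean of the $L_t$, so that $I-\bar L$ is admissible. Since $\|L_tx\|^2\le2x^TL_tx$, the Cauchy–Schwarz inequality gives $\|x\|^2/4\le2T^2x^T\bar Lx$. By (2), $\tau\le16T^2$.

Next let $B$ be a component of $G-v$ with $|B|\le n/2$, and take $x=\mathbf 1_B-J\mathbf 1_B$. Then $\|x\|\ge\sqrt{|B|/2}$ and $\|L_tx\|\le\sqrt2\sum_{u\in B}w_{uv}(t)$. Summing (4) over all such $B$ and using (1) gives $\sum_B\sqrt{|B|}\le8T$. ∎

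*Remark 1.* Bounded amplification does not help. Allow arbitrary real matrices that respect the links and fix $\mathbf 1$. Suppose that their absolute row and column sums, and the norms of all products $W_T\cdots W_t$, are at most $M$. For each such matrix $W$, the weights $w_{uv}=(|W_{uv}|+|W_{vu}|)/(2M)$ are admissible, and
$$\|(I-W)x\|^2\le2M^2x^TL(w)x,\qquad \|(I-W)\mathbf 1_B\|\le2M\sum_{u\in B}w_{uv}.$$
The same proof gives both lower bounds, with constants depending on $M$.

### C. Reversing Signs without Loss

The upper bounds require changing the signs of several unrelated numbers whose sum is zero. A reflection does this only for numbers in fixed proportions. The next lemma removes the restriction by using auxiliary values, which are returned unchanged.

*Lemma 1.* For every $k$ there are linear forms $z_1,\dots,z_m$ in $a=(a_1,\dots,a_k)$, and a fixed finite sequence of three-node reflections and swaps, that takes
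$$(a_1,\dots,a_k,z_1(a),\dots,z_m(a))\quad\text{to}\quad(-a_1,\dots,-a_k,z_1(a),\dots,z_m(a))$$
whenever $\sum_i a_i=0$.

*Proof.* Let $\mathcal A$ be the real vector space generated by symbols $a_1,\dots,a_k$ subject to $\sum a_i=0$. Multisets in $\mathcal A$ are elements of the group ring $\mathbb Z[\mathcal A]$, in which $[p][q]=[p+q]$. Put $S(h)=[h]-[-h]$. By (3), the input minus the output of a three-node reflection is
$$\rho(p,h,\beta)=[p]\big(S(h)-S(\beta h)-S((1-\beta)h)\big),\qquad0<\beta<1 .$$
This family is closed under negation and under multiplication by any $[q]$. Its finite sums therefore form an ideal $\mathcal I$.

We have
$$S(h)^3=S(3h)-3S(h)=\rho(0,3h,\tfrac13)+\rho(0,2h,\tfrac12).$$
Since $1-[h]=-[h/2]S(h/2)$, it follows that $(1-[h])^3\in\mathcal I$ for every $h$. We now use a classical identity for mixed differences [17]:
$$\begin{aligned}\prod_{j=1}^3(1-[h_j])&=\sum_{r=0}^3(-1)^r\binom3r\prod_{j=1}^3\big(1-[(1-r/j)h_j]\big)\\&=\sum_{A\subseteq\{1,2,3\}}(-1)^{|A|}\Big[\sum_{j\in A}h_j\Big]\Big(1-\Big[-\sum_{j\in A}h_j/j\Big]\Big)^3 .\end{aligned}$$
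The first equality holds because the terms with $r\ge1$ vanish, and the second follows by expanding. So the left side lies in $\mathcal I$.

If $h_1+h_2+h_3=0$, the left side equals $-S(h_1)-S(h_2)-S(h_3)$. Thus $S$ is additive modulo $\mathcal I$, and $\sum_iS(a_i)\in\mathcal I$. This means that there are finitely many reflections whose combined inputs and outputs satisfy
$$\sum_i[a_i]+\text{outputs}=\sum_i[-a_i]+\text{inputs}.$$
Let $z_1,\dots,z_m$ list all these inputs. Apply each reflection to its own three inputs. By the last identity, a fixed permutation finishes the task. ∎

### D. Circuits

Fix $d=40001$; the value comes from Lemma 6. Let $R$ be a constant large enough that $R$ nodes can hold $d$ groups of values, each consisting of up to $4d+1$ numbers, their auxiliary values from Lemma 1, and one further number.

A *circuit* on $G$ consists of the following data.

1. The nodes are partitioned into *cells* of size at least $R$. Each cell hosts between one and $d$ abstract *junctions*, one of which is its *source*. Each junction $j$ has a *period* $P_j\in\{1,2,4,\dots\}$.
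2. Junctions are joined by *wires*, with at most $d$ wires at each junction. A wire $e$ is a vector $b_e$ indexed by the junctions, and it has a period $P_e$. An *ordinary wire* is $e_j-e_{j'}$, where $P_j$ and $P_{j'}$ differ by a factor of at most four; its period is the smaller of the two. A *star wire* is $\sum_i\beta_ie_{j_i}-e_j$, where $\beta_i>0$ and $\sum\beta_i=1$; it has period one, as do all its junctions.
3. Each junction and each ordinary wire has a *territory*, which is a connected set of $O(1)$ nodes containing the host cells. At each node, the sum of $1/P$ over the territories containing it is $O(1)$.
4. The star wires can be operated in $O(1)$ rounds in total. That is, given distinct nodes in the host cells, one for each end of each star wire, all the corresponding reflections can be applied in $O(1)$ rounds with all other values restored.

Let $x$ be a vector indexed by the cells, with sum zero. A *flow* for $x$ is a family $(\varphi_e)$ such that $\sum_e\varphi_eb_e$ equals $x_u$ at the source of each cell $u$ and zero at all other junctions. The circuit has *cost* at most $\Lambda$ if every such $x$ has a flow with
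$$\sum_eP_e^2\varphi_e^2\le\Lambda^2\|x\|^2 .\tag{5}$$

*Lemma 2.* If $G$ has a circuit with cost at most $\Lambda$ and largest period $P_{\max}$, then $T(G)=O(\Lambda+P_{\max})$.

*Proof.* **Timetable.** Fix a large constant power of two $M$. Take the junctions and ordinary wires in order of increasing period. Give each one, of period $P$, a residue class of time slots modulo $MP$, avoiding the slots of earlier items whose territories meet its own. The earlier moduli divide $MP$, and by condition 3 they block a fraction $O(1/M)<1$ of the classes. So a free class exists. After every $M$ slots, insert an extra slot for all the star wires, and call these $M+1$ slots a *cycle*.

In its slots a wire *fires* and a junction *resets*. Between two consecutive resets of $j$, each wire $e$ at $j$ fires exactly $P_j/P_e\le4$ times. We run $K$ cycles, where $K\ge P_{\max}$ is a power of two.

**Operations.** We describe the operations by following one trajectory, determined by a vector $x$ and a flow satisfying (5). The weights will not depend on $x$ or on the flow.

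For each wire $e$ at a junction $j$, reserve $P_j/P_e$ nodes of the host cell, called *tokens*. A *fresh* token holds $b_e(j)P_e\varphi_e/(2K)$, and a *spent* token holds the negative of this. When $e$ fires, it takes the next fresh token at each of its ends and makes them all spent. For an ordinary wire this is a swap. For a star wire it is (3) with $p=0$.

The source $j$ of a cell $u$ has two further nodes. The *reservoir* initially holds $x_u$. The *source token* holds $-\epsilon x_u$, where $\epsilon=P_j/(2K)$. At the start of each reset of $j$ the reservoir holds $\theta x_u$, for a known $\theta\ge2\epsilon$. Mixing it with the source token, with weight $2\epsilon/(\theta+\epsilon)$, leaves $(\theta-2\epsilon)x_u$ in the reservoir and $\epsilon x_u$ in the source token.

At a reset of any junction $j$, all its wire tokens are spent, and their sum is
$$-\frac{P_j}{2K}\sum_eb_e(j)\varphi_e .$$
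This equals $-\epsilon x_u$ at a source and zero elsewhere. So the tokens of $j$, including the source token if there is one, now sum to zero. The reset reverses all their signs by Lemma 1, with the auxiliary values kept in further reserved nodes. The choice of $R$ provides enough nodes. Each slot takes $O(1)$ rounds.

**Contraction.** Let $Q$ be the product of all rounds in the $K$ cycles. Let $\tilde x\in\mathbb R^V$ hold $x$ on the reservoirs and zero elsewhere. Let $z$ hold the tokens and auxiliary values, and zero elsewhere; each wire token starts fresh or spent as the periodic timetable prescribes. Each source resets $K/P_j$ times, which empties its reservoir. Hence
$$Q(\tilde x+z)=z .$$
The source token and the auxiliary values of a junction are fixed linear combinations of its wire tokens, and $\|b_e\|^2\le2$. Thus (5) gives $\|z\|=O(\Lambda/K)\|x\|$. Since $\|Q\|\le1$,
$$\|Q\tilde x\|\le2\|z\|=O(\Lambda/K)\|x\| .\tag{6}$$
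The vector $z$ appears only in this analysis. The network never has to prepare it.

Let $\Pi$ average each cell. It takes $O(P_{\max})$ rounds, using the slots and territories of the sources. Let $\ell=O(1)$ bound the cell sizes. Suppose $y\perp\mathbf 1$ is constant on cells, and let $x$ be the list of its cell values minus their mean. Then $\langle y,\tilde x\rangle=\|x\|^2$ and $\|x\|^2\le\|y\|^2\le\ell\|x\|^2$. By (6),
$$\|Qy\|\le\|y-\tilde x\|+\|Q\tilde x\|\le\Big(1-\frac1{2\ell}+O(\Lambda/K)\Big)\|y\| .$$
A suitable $K=O(\Lambda+P_{\max})$ gives $\|Q\Pi-J\|\le1-1/(4\ell)$. Repeating $Q\Pi$ a total of $4\ell$ times proves the lemma. ∎

### E. Cells and Heaps

Assume $n>R$, since smaller networks are covered by Section II-B. Process a rooted spanning tree from the leaves upward. Each node $v$ receives a connected *piece* $p(v)\ni v$ of at most $R$ nodes, as follows.

- If the pieces of the children of $v$ have total size less than $R$, let $p(v)$ be their union together with $v$.
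- Otherwise group these pieces greedily into cells of size in $[R,3R)$, call $v$ the *anchor* of these cells, and put $p(v)=\{v\}$.

The piece $p(o)$ of the root contains an anchor, because $n>R$. Add $p(o)$ to one cell of such an anchor, and call this cell the *root cell*. Call $p(z)$ *final* if $z=o$ or the parent of $z$ is an anchor. Let $B_v$ be the subtree rooted at $v$. Induction along the construction gives the following.

*Lemma 3.* The cells partition $V$, and so do the final pieces. Each cell has size in $[R,4R)$ and is connected once its anchor is added. For an anchor $a$, the cells anchored in $B_a$ cover exactly $B_a\setminus\{a\}$, if the addition of $p(o)$ is disregarded.

Many wires entering one junction will be replaced by a *heap*. This is the tree on $\{1,\dots,k\}$ in which $i\ge2$ has parent $\lfloor i/2\rfloor$. For numbers $\varphi_1,\dots,\varphi_k$, let $\Phi_i$ be their sum over $i$ and its descendants.

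*Lemma 4* (proved in Appendix A). Let $f_1\ge\dots\ge f_k>0$ have sum $F$.

(a) For all $\varphi$, $\ \sum_i\Phi_i^2\le4F\sum_i\varphi_i^2/f_i$.

(b) If $F\le1/4$, there are powers of two $P_0=1,P_1,\dots,P_k$ such that, with $i$ ranging over $1,\dots,k$ and for all $\varphi$,
$$P_i\le\frac2{f_i},\qquad1\le\frac{P_i}{P_{\lfloor i/2\rfloor}}\le4,\qquad\sum_i\frac1{P_i}\le3,\qquad\sum_iP_i^2\Phi_i^2\le36\sum_i\frac{\varphi_i^2}{f_i^2}.$$

### F. Proof of Theorem 1

By Proposition 1 and Lemma 2, it suffices to build a circuit with cost $O(\sqrt\tau+\sigma)$ and periods $O(\sigma)$. At a node with many branches, the flow will be split into two parts. The part proportional to the branch sizes passes through one fast star wire. The remainder passes through slow wires, which take turns at the node.

Root $G$ at a centroid $o$, so that $|B_z|\le n/2$ for all $z\ne o$, and form the cells of Lemma 3.

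**The tree of cells.** For each anchor $a$ choose one of its cells as the *principal* cell $[a]$, with the root cell among those chosen. Its other cells become leaf children of $[a]$. For each final piece $p(z)$ that contains anchors, list them as $a_1,\dots,a_r$, and make $[a_{i+1}]$ a child of $[a_i]$, called its *successor*. If $z\neq o$ has parent $a$, make $[a_1]$ a child of $[a]$. If $z=o$, order the list so that $[a_1]$ is the root cell.

Let $N_u$ be the number of cells in the subtree of $u$. By Lemma 3, the subtree of a non-root cell $[a_i]$ covers exactly
$$\bigcup_{l\ge i}\big(B_{a_l}\setminus\{a_l\}\big)\subseteq B_z .\tag{7}$$
List the children of a cell $u$, other than its successor, as $c_1,\dots,c_k$ in decreasing order of $N$. If $u=[a]$, the principal ones correspond to distinct children $z$ of $a$, and the others are fewer than the children of $a$. Hence $\sum_i\sqrt{N_{c_i}}\le2\sigma$. Apply Lemma 4(b) with
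$$f_i=\sqrt{N_{c_i}}/(8\sigma).$$
This gives periods $P_i\le16\sigma/\sqrt{N_{c_i}}$. Call $c_i$ *small* if $N_{c_i}^2\le P_i$, and *big* otherwise. Big cells have $N\ge2$, so they are principal.

Declare the root cell *active*, and recursively declare the successor and the big children of an active cell active. Every other cell lies in the subtree of exactly one small child of an active cell.

The *spine* of a child $c=c_i$ with $i\ge2$ consists of $c$ and all cells reached from it by steps to a successor or to a first child $c_1$. Its *fan* is the spine together with all children of spine cells. Spines are disjoint, so each cell lies in at most two fans.

The path from $c$ that always enters a largest child subtree can be chosen inside the spine. At a cell with $k'$ children, the subtree size along this path falls by a factor of at most $k'+1\le2^{k'}$. Therefore
$$\text{the fan of $c$ has at least $1+\log_2N_c$ cells.}\tag{8}$$

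**Junctions and wires.** Each active cell $u$ hosts a source of period one, wired to the source of its successor if it has one. Each of its children $c_i$ hosts a *heap junction* of period $P_i$. These junctions are wired as a heap, and the first is wired to the source of $u$. Three further structures are added.

*(i) Star wire.* If $u$ has big children, join their sources to the source of $u$ by a star wire, with $\beta_c$ proportional to $N_c$.

*(ii) Chains.* Join the heap junction of each big child $c=c_i$ to the source of $c$. If $P_i\le4$, use one wire. Otherwise $i\ge2$, and we use a chain of $m=\log_2P_i-1$ intermediate junctions, with periods $P_i/2,P_i/4,\dots,2$. List the fan of $c$ as $v_0=c,v_1,\dots$ by Sekanina's theorem, and host the $l$-th junction at $v_{\min(l,\,m+1-l)}$. These cells exist by (8), because $P_i<N_c^2$.

*(iii) Paths.* For each small child $c=c_i$, list its subtree as $v_0=c,v_1,\dots,v_{N-1}$ by Sekanina's theorem, where $N=N_c$. The heap junction serves as the source of $v_0$. For $l\ge1$, the cell $v_l$ hosts a source of period $\max(2^{-l}P_i,\hat N)$, wired to the source of $v_{l-1}$. Here $\hat N$ is the least power of two that is at least $N$, so $\hat N\le P_i$.

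Each cell hosts at most seven junctions, each junction meets at most six wires, and all periods are $O(\sigma)$. Conditions 1 and 2 hold.

**Condition 3.** For a principal cell $[a]$, let $D([a])$ be its union with the final piece containing $a$. For any other cell put $D(u)=u$. Each node lies in at most $R+1$ of these sets.

Given a junction or an ordinary wire, take the smallest subtree of the tree of cells that contains its hosts and the parents of its non-principal hosts. The union of $D(u)$ over this subtree is connected and has $O(1)$ nodes. Take it as the territory.

The sum of $1/P$ over the junctions and wires of a single heap, chain or path is $O(1)$. This follows from Lemma 4(b) for heaps, from the geometric periods for chains, and from $P\ge N$ for paths. The subtrees just defined involve a given cell for at most two heaps, two chains, one path, its own source and two successor wires. This proves condition 3.

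**Condition 4.** Consider the star wire of $[a]$. Each big child has the form $[a_1]$ with $a_1\in p(z)$, for distinct children $z$ of $a$. Move the central value to $a$ by a permutation of $[a]\cup\{a\}$. Then, in parallel, move each outer value to its node $z$ by a permutation of $D([a_1])$. These sets are disjoint and avoid $a$. Apply the reflection at $a$ and undo the permutations.

Unless $[a]$ is the root cell, this uses only nodes of $B_a$ within distance $2R$ of $a$. So anchors whose depths agree modulo $2R+1$ can work simultaneously, with the root cell handled separately. Condition 4 follows.

**The flow.** Given $x$, let $y(u)$ be its sum over the subtree of $u$. For an active cell $u$ put
$$s_u=\sum_{c_i\text{ big}}y(c_i),\qquad\varphi_i=\begin{cases}y(c_i)-\beta_{c_i}s_u,&c_i\text{ big},\\ y(c_i),&c_i\text{ small}.\end{cases}$$
All flows are directed toward the source of $u$. The star wire carries $s_u$, and the wire from the successor $u^+$ carries $y(u^+)$. The chain or single wire of a big child $c_i$ carries $\varphi_i$. The wire leaving the $i$-th heap junction toward the top of the heap carries $\Phi_i$. A path wire carries the sum of $x$ over the cells beyond it. This is a flow for $x$.

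**The cost.** Consider the vectors that have sum zero, are constant on the subtree of each big child of $u$, and vanish elsewhere. The squared norm of the projection of $x$ onto this space is $\sum_{c_i\text{ big}}\varphi_i^2/N_{c_i}$. These spaces are mutually orthogonal for different $u$. For a small child, $\varphi_i^2/N_{c_i}\le\|x^{c_i}\|^2$, where $x^{c}$ is the restriction of $x$ to the subtree of $c$. The subtrees of the small children of active cells are disjoint. Hence
$$\sum_{u\text{ active}}\ \sum_i\frac{\varphi_i^2}{f_i^2}\le128\,\sigma^2\|x\|^2 .$$
By Lemma 4(b) and the geometric periods along chains, the heaps and the wires in (ii) contribute $O(\sigma^2)\|x\|^2$ to (5).

The path of a small child $c=c_i$ contributes at most
$$N\|x^c\|^2\big(P_i^2+4N^3\big)\le5NP_i^2\|x^c\|^2=O(\sigma^2)\|x^c\|^2 .$$
So all paths together contribute $O(\sigma^2)\|x\|^2$.

It remains to treat the successor wires and the star wires. Place each $x_u$ on one node of its cell, obtaining $\tilde x\perp\mathbf 1$. On a tree, the electrical flow on the link above $v$ is $\tilde x(B_v)$. By (1) and (2),
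$$\sum_{v}\tilde x(B_v)^2\le\tilde x^TL(w^*)^+\tilde x\le\tau\|x\|^2 .$$
The root cell has $y=0$. For any other principal cell, (7) expresses $y(u)$ as a sum of at most $R$ terms $\tilde x(B_a)-\tilde x_a$, and each anchor occurs in at most $R$ such sums. Since $\tau\ge1$, we get $\sum_{u\text{ active}}y(u)^2=O(\tau)\|x\|^2$, which bounds the successor wires. Finally,
$$s_u=y(u)-x_u-y(u^+)-\Phi_1,$$
with absent terms read as zero. The sums of squares of all four terms have already been bounded, so $\sum_u s_u^2=O(\tau+\sigma^2)\|x\|^2$.

The cost is therefore $O(\sqrt\tau+\sigma)$, and Theorem 1 follows. ∎

### G. Proof of Theorem 2

The lower bound is Proposition 1. The upper bound uses two lemmas proved in Appendix B.

*Lemma 5.* There are weights $w^\circ\ge0$, with sum at most one at each node, for which the two ends of every link of $G$ are at effective resistance at most $2\alpha(G)$.

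*Lemma 6.* Let $L$ be the Laplacian of a connected multigraph with positive weights and effective resistances $r_e$. There are weights $w'\ge0$ on its edges such that $L/4\preceq L(w')\preceq2L$, and $w'_er_e\ge10^{-4}$ whenever $w'_e>0$. The support of $w'$ has an orientation with all out-degrees at most $40000$.

Form the cells of Lemma 3 from a depth-first search tree. The children of a node in this tree are pairwise non-adjacent in $G$. So each node anchors at most $\alpha=\alpha(G)$ cells.

Give $G$ the weights $w^*+w^\circ$, contract every cell to a point, and discard loops and edges of weight zero. The resulting multigraph has weighted degrees at most $12R$. Lifting a vector on the cells to a vector on the nodes shows, by (2), that it has $\lambda_2\ge1/\tau$. By Rayleigh monotonicity its edges have $r_e\le2\alpha$.

Apply Lemma 6. The weights $w'$ have $\lambda_2\ge1/(4\tau)$ and weighted degrees at most $24R$. Every nonzero weight is at least $10^{-4}/(2\alpha)$. Each cell therefore meets $O(\alpha)$ edges of the support.

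**The circuit.** All junctions have the same period, the power of two in $[\alpha,2\alpha)$, and there are no star wires. Each cell hosts its source and one junction for each outgoing edge, wired to that source.

For each node $v$ of a cell $u$, take the oriented edges that enter $u$ at $v$. Sort them by decreasing $w'$ and wire their junctions as a heap. Join the tops of these fewer than $4R$ heaps in a path ending at the source of $u$. Conditions 1 and 2 hold by the choice of $d$, and condition 4 is empty.

Call a cell together with its anchor an *extended cell*. The territories are as follows.

- A junction, or a wire from a source to the junction of one of its outgoing edges, uses the extended host cell.
- A wire in the heap of $v$ uses its two extended host cells and the node $v$.
- A wire on the path of $u$ uses its extended host cells and the extended cell $u$.

These sets are connected and have bounded size. Each extended cell is used $O(1)$ times, and each node lies in at most $\alpha+1$ extended cells. A node $v$ is used $O(\alpha)$ further times by its own heap. Since the period is at least $\alpha$, condition 3 holds.

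**The cost.** Given $x$, take the electrical flow $\varphi$ for $w'$, so that $\sum_e\varphi_e^2/w'_e\le4\tau\|x\|^2$. Route $\varphi_e$ from the source of the tail of $e$ to the junction of $e$, up its heap, and along the path to the source of the head. By Lemma 4(a) and the bound $24R$ on weighted degrees, the squares of the wire flows sum to $O(\tau)\|x\|^2$.

The cost is thus $O(\alpha\sqrt\tau)$, and Lemma 2 completes the proof. ∎

## IV. TRADE-OFF BETWEEN THE LENGTH AND NUMBER OF BRANCHES

*Corollary 1.* Let $G$ consist of $k\ge2$ paths, with $m_1\ge\dots\ge m_k$ nodes, each attached by one end to a central node. Then
$$\tau\asymp m_1^2+\sum_im_i,\qquad T\asymp m_1+\sum_i\sqrt{m_i}.$$

*Proof.* Give weight $m_i/(4n)$ to the $i$-th central link and $1/4$ to all other links. Then $0\preceq L\preceq I$, and the electrical flow gives $x^TL^+x\le4(m_1^2+n)\|x\|^2$ for $x\perp\mathbf 1$. So $\tau\le4(m_1^2+n)$.

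For the converse, test $L(w^*)$ on the vector equal to the distance from the center on the longest path and to zero elsewhere. Its energy is at most $m_1$ by (1), and its squared distance from the constants is of order $m_1^3$. So $m_1^2=O(\tau)$. If $m_1>n/2$, this also gives $n=O(\tau)$. Otherwise, testing on the indicator of the $i$-th path shows that its central link has weight at least $m_i/(2\tau)$, and (1) gives $\tau\ge(n-1)/4$.

The center contributes $\sum_{m_i\le n/2}\sqrt{m_i}$ to the maximum defining $\sigma$, and every other node contributes $O(\sqrt n)$. Since $\sqrt n=O(\sum_i\sqrt{m_i})$, Theorem 1 gives the formula for $T$. ∎

For the TFS network, in the notation of [2], this reads
$$\tau\asymp m_1^2+m_2^2+n_1m_1+n_2m_2,\qquad T\asymp m_1+m_2+n_1\sqrt{m_1}+n_2\sqrt{m_2}.\tag{9}$$
Table 1 shows the three regimes of a symmetric star.

| Number of branches | $\tau$ | $T$ | Gain $\tau/T$ |
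|---|---|---|---|
| $k\le\sqrt m$ | $m^2$ | $m$ | $m$ |
| $\sqrt m\le k\le m$ | $m^2$ | $k\sqrt m$ | $m^{3/2}/k$ |
| $k\ge m$ | $km$ | $k\sqrt m$ | $\sqrt m$ |

Table 1. Orders of magnitude for a star with $k\ge2$ branches of length $m$.

In the last row $T\asymp\sqrt{\alpha\tau}$. So the factor $\alpha$ in Theorem 2 cannot be replaced by $o(\sqrt\alpha)$.

The numerical comparison in [2] found that, with constant weights, a TFS network is slower than the symmetric star with the same number of branches and the same mean length. With schedules the order can be reversed. For an integer $q\ge2$ take
$$n_1=q^2,\quad m_1=q^4-q+1,\quad n_2=q^3-q^2,\quad m_2=1 .$$
This network has $q^3$ branches of mean length $q^3$, and (9) gives $T\asymp q^4$. The equivalent symmetric star has $T\asymp q^{9/2}$.

*Corollary 2.* Let $\mathcal C$ be a class of connected networks that is closed under taking connected induced subgraphs. Then $T/\sqrt\tau$ is bounded on $\mathcal C$ if and only if some star $K_{1,k}$ does not belong to $\mathcal C$.

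*Proof.* If $K_{1,k}\notin\mathcal C$, then $\alpha<k$ on $\mathcal C$ and Theorem 2 applies. Conversely, Corollary 1 gives $T\asymp\tau\asymp k$ for $K_{1,k}$. ∎

Negative self-weights are essential for these results. Let $B$ be one of the two main branches of the complete binary tree, and start from $\mathbf 1_B$. Halving the error requires a mass of at least $|B|/4$ to leave $B$. Admissible matrices with nonnegative entries move at most one unit across a link per round, so they need order $n$ rounds. This tree has $\tau\asymp n$ and $\sigma\asymp\sqrt n$, and Theorem 1 gives $T\asymp\sqrt n$.

## V. CONCLUSION

Changing the weights in time can accelerate averaging quadratically, without extra memory and without any round that increases the error. On trees the optimal time is of order $\sqrt\tau+\sigma$, where $\sigma$ measures the competition of the branches for a shared node. With nonnegative link weights, the optimal time is of order $\sqrt\tau$ on every class of networks with bounded star number.

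Some questions remain open. For general networks the worst ratio $T/\sqrt\tau$ has been located only between the orders $\sqrt\alpha$ and $\alpha$, and no formula like Theorem 1 is proved. The constants in the constructions are large. The tree schedule is explicit, but the proof of Theorem 2 uses the existence theorem of [14] and does not give an efficient design procedure.

## APPENDIX A

### PROOF OF LEMMA 4

Put $f_j=0$ for $j>k$. Let $H(i)$ consist of $i$ and its descendants. There are at most $2^t$ descendants at distance $t$ from $i$, and each has $f_j\le f_{2^ti}$.

(a) By monotonicity, $if_i\le\sum_{j\le i}f_j$, and for $t\ge1$,
$$2^{t-1}if_{2^ti}\le\sum_{2^{t-1}i<j\le2^ti}f_j .$$
Hence $f(H(i))\le\sum_t2^tf_{2^ti}\le2F/i$. The Cauchy–Schwarz inequality gives
$$\Phi_i^2\le\frac{2F}i\sum_{j\in H(i)}\frac{\varphi_j^2}{f_j}.$$
For each $j$, the sum of $1/i$ over the indices $i$ with $j\in H(i)$ is at most two. Summing over $i$ proves (a).

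(b) Put $g_i=\sum_{t\ge0}(3/2)^tf_{2^ti}$. This sequence is nonincreasing, and $g_i\ge f_i$. Since $\sum_if_{2^ti}\le2^{-t}F$, we have $\sum_ig_i\le4F\le1$. Let $t(i,j)$ be the distance in the heap. Then
$$\sum_{j\in H(i)}(9/8)^{t(i,j)}f_j^2\le\sum_t(9/4)^tf_{2^ti}^2\le g_i^2 .$$
The Cauchy–Schwarz inequality now gives
$$\sum_i\frac{\Phi_i^2}{g_i^2}\le\sum_i\sum_{j\in H(i)}(8/9)^{t(i,j)}\frac{\varphi_j^2}{f_j^2}\le9\sum_j\frac{\varphi_j^2}{f_j^2}.$$

Set $g'_0=1$ and $g'_i=\max(g_i,\,g'_{\lfloor i/2\rfloor}/4)$. Then $1\le g'_{\lfloor i/2\rfloor}/g'_i\le4$. Also
$$\sum_{i\ge1}g'_i\le1+\tfrac14+\tfrac12\sum_{i\ge1}g'_i,$$
so this sum is at most $5/2$. Let $P_i$ be the least power of two that is at least $1/g'_i$. Then $P_i\le2/g_i$, and all four assertions follow. ∎

## APPENDIX B

### PROOFS OF LEMMAS 5 AND 6

*Proof of Lemma 5.* Let $w^\circ$ maximize $\log\det(L(w)+J)$ over the nonnegative weights with sum at most one at each node. The derivative in $w_{uv}$ is the effective resistance $r_{uv}$. The optimality conditions give multipliers $\mu_v\ge0$ with
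$$r_{uv}\le\mu_u+\mu_v\qquad(uv\in E).$$
Equality holds when $w^\circ_{uv}>0$, and $\mu_v>0$ only when the weights at $v$ sum to one. It suffices to prove $\mu_v\le\alpha$.

Suppose $\mu_v>0$. Let $U$ be the set of neighbors $u$ with $p_u=w^\circ_{uv}>0$, so that $p$ is a probability vector. Put $a_u=(L(w^\circ)+J)^{-1/2}(e_u-e_v)$. For $u,u'\in U$,
$$\langle a_u,a_{u'}\rangle=\tfrac12(r_{uv}+r_{u'v}-r_{uu'}).$$
This is always nonnegative. By the optimality conditions it is at least $\mu_v$ when $u$ and $u'$ are equal or adjacent. The graph induced on $U$ has independence number at most $\alpha$, so the Motzkin–Straus theorem gives $\|\sum_up_ua_u\|^2\ge\mu_v/\alpha$.

On the other hand $\sum_up_ua_ua_u^T\preceq I$, and Jensen's inequality gives $\|\sum_up_ua_u\|^2\le1$. Hence $\mu_v\le\alpha$. ∎

*Proof of Lemma 6.* We use the known method of repeated halving; compare [18]. The vectors $v_e=\sqrt{w_e}\,L^{+/2}(e_u-e_v)$, for $e=uv$, satisfy $\sum_ev_ev_e^T=I$ on $\mathbf 1^\perp$ and $\|v_e\|^2=w_er_e$. Choose $0<\eta\le\min_e\|v_e\|^2$. Replace each $v_e$ by $\lfloor\|v_e\|^2/\eta\rfloor$ vectors of the same direction and of squared norm $\eta$. The sum $A$ of their outer products satisfies $I/2\preceq A\preceq I$.

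Suppose $\eta<10^{-4}$ and $A\succeq I/4$. Apply the Marcus–Spielman–Srivastava theorem to the vectors multiplied by $A^{-1/2}$, with $\delta=4\eta$. Keep one of the two parts and multiply its vectors by $\sqrt2$. The upper bounds on both parts show that the new sum lies between $(1-7\sqrt\eta)A$ and $(1+7\sqrt\eta)A$, while $\eta$ doubles.

Repeat until $\eta\ge10^{-4}$. The errors $7\sqrt\eta$ form a geometric series with sum less than $1/4$, so $I/4\preceq A\preceq2I$ throughout. The surviving vectors define weights $w'$ with the first two properties.

For a vertex set $X$, the sum of $w'_er_e$ over the edges inside $X$ is the trace of a positive semidefinite matrix of rank at most $|X|$ and norm at most two. So $X$ spans at most $20000|X|$ edges of the support. Repeatedly remove a vertex of degree at most $40000$, orienting its remaining edges away from it. ∎
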